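\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newcommand{\D}{{\mathcal D}}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Super Greedy Algorithms and Conditional Limits of Parallel Approximation\thanks{\it Math Subject Classifications. primary: 41A65; secondary: 41A25, 41A46, 68Q17.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $M$-coherent dictionary $\D$, the orthogonal super greedy algorithm finds an $N$-term approximant of $f\in A_1(\D)$ with error $O(N^{-1/2})$ in $O(1+MN)$ iterations. We prove conditional worst-case lower bounds for all parallel algorithms for this task. The coefficients of the approximant are unrestricted, and the dictionary may be preprocessed at no cost. If some Boolean circuits of size $T$ require depth $T^{\Omega(1)}$, then polylogarithmic parallel time suffices exactly when $MN$ is polylogarithmic. Under an exponential sequentiality hypothesis for reversible programs, algorithms with polynomial work need parallel time $(MN)^{1/4}$, and in polylogarithmic time they cannot guarantee an error below $N^{-1/6}$ for general dictionaries. Both bounds hold up to logarithmic factors. Finally, unions of two orthonormal bases admit error $O(N^{-1/2})$ in polylogarithmic depth if and only if every Boolean circuit has an equivalent one of polylogarithmic depth.
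\end{abstract}

\section{Introduction. Incoherent dictionaries}

We take up the question behind the papers \cite{LT1}, \cite{LT2} of Liu and Temlyakov. A standard greedy algorithm finds the $N$ elements of its approximant one after another. Liu and Temlyakov discovered that for an $M$-coherent dictionary about $1/M$ elements can be taken at once, with no loss in the order of the error bound. It is natural to ask whether a better algorithm could take many more, or could do without incoherence. Examples on which particular greedy rules fail do not answer this question. An algorithm may know the whole Gram matrix, and it may solve large least squares problems, which can be done quickly in parallel. We show, under hypotheses from complexity theory, that coherence limits the speed-up of every algorithm.

We begin with notation. A dictionary $\D$ is here a finite set of unit vectors of the Euclidean space $\R^\nu$ with rational coordinates; it is a dictionary in the usual sense for $H:=\spn\D$. It is {\it $M$-coherent} if $|\langle g,g'\rangle|\le M$ for all distinct $g,g'\in\D$. The class $A_1(\D)$ is the convex hull of $\D\cup(-\D)$. We say that $\D$ has {\it size $n$}, where $n\ge4$, if $\nu\le n$, $|\D|\le n$, and all numerators and denominators have at most $n$ binary digits. Logarithms are to base $2$, and $C$ denotes absolute constants.

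We model a parallel algorithm by a Boolean circuit with two-input gates. The number of gates is its work. The length of the longest path, counted as at least $1$, is its {\it depth}, or parallel time.

\begin{defn}
Let $\D$ have size $n$ and let $N,K$ be natural numbers. An {\it $(N,K)$-selector} for $\D$ is a circuit that reads $f\in\Q^\nu$, written with $n$-digit numerators and denominators, and returns the indicator of a set $\Gamma\subset\D$. Whenever $f\in A_1(\D)$, this set must satisfy
\begin{equation}\label{sel}
|\Gamma|\le N,\qquad \dist(f,\spn\Gamma)\le KN^{-1/2}.
\end{equation}
\end{defn}

A selector may depend on $\D$ in any way. It only names the elements, and the best coefficients are supplied for free. The basic example is the Orthogonal Super Greedy Algorithm.

\medskip
{\bf OSGA($s$).} Put $f_0:=f$ and $\Gamma_0:=\emptyset$. For $m\ge1$:
\begin{itemize}
\item[(1)] Form $\Gamma_m$ by adding to $\Gamma_{m-1}$ the $s$ elements $g\in\D$ with the largest values of $|\langle f_{m-1},g\rangle|$.
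\item[(2)] Let $f_m$ be the difference between $f$ and its orthogonal projection onto $\spn\Gamma_m$.
\end{itemize}

It is proved in \cite{LT1} (see \cite[Theorem 2.1]{LT2}) that for an $M$-coherent dictionary, $s\le(2M)^{-1}$ and $f\in A_1(\D)$,
\begin{equation}\label{LT}
\|f_m\|^2\le (81/2)(sm)^{-1}.
\end{equation}
Arithmetic, sorting, and determinants and ranks of rational matrices have circuits with polynomially many gates and polylogarithmic depth (see \cite{Co}, \cite{Mu}). One can extract a basis from $\Gamma$ by comparing ranks of initial segments, and then project by Cramer's rule. Hence an exact projection, and also one iteration of the OSGA($s$), takes $n^C$ gates and depth $(\log n)^C$.

If $|\D|\le N$, we may select all of $\D$. Otherwise we use (\ref{LT}) with $s:=\min(N,\lfloor(2M)^{-1}\rfloor)$ and $m:=\lfloor N/s\rfloor$. Then $sm\ge N/2$ and $m\le\max(1,4MN)$. So the result of Liu and Temlyakov reads as follows.

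\begin{prop}\label{upper}
Let $0<M\le1/2$. Every $M$-coherent dictionary of size $n$ has an $(N,9)$-selector with at most $n^C$ gates and depth at most $(1+MN)(\log n)^C$.
\end{prop}

{\bf Problem.} Can the dependence on $MN$ be removed? If not, how much accuracy must a faster algorithm give up?

\medskip
The task is solvable in polynomial time. A negative answer therefore has to assume, or prove, that some polynomial time computations cannot be parallelized. We use two hypotheses, each on its own. Both are unproved.

Let $\Delta(T)$ be the least number such that every Boolean function computed by a circuit with $T$ nodes, inputs included, has a circuit of depth at most $\Delta(T)$. The classical upper bound is $O(T/\log T)$ (see \cite{PV}).

\medskip
{\bf Hypothesis (D).} There is $c>0$ such that $\Delta(T)\ge T^c$ for all large $T$.

\medskip
A {\it reversible program} of width $\kappa\ge3$ and length $T$ is a composition of $T$ permutations of $\{0,1\}^\kappa$, each of which reads and changes only three coordinates.

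\medskip
{\bf Hypothesis (S).} There is $c\in(0,1)$ with the following property. For all large $\kappa$ and all $1\le T\le2^{c\kappa}$, some reversible program of width $\kappa$ and length $T$ cannot be computed with at most $2^{c\kappa}$ gates in depth less than $T\kappa^{-1/c}$.

\medskip
Hypothesis (S) is a worst-case statement. It is modelled on the assumption, familiar in cryptography (compare \cite{BBBF}), that iteration of a secure hash function or block cipher cannot be parallelized. Here the security is taken to be exponential.

Our first result says that the OSGA is fast exactly for those values of the coherence for which any algorithm is fast.

\begin{thm}\label{dich}
Assume {\rm(D)}. Fix a natural number $K\ge9$ and a sequence $M_N\in(0,1/2]$. The following statements are equivalent as $N\to\infty$.
\begin{itemize}
\item[\rm(i)] $M_NN\le(\log N)^{O(1)}$.
\item[\rm(ii)] All $M_N$-coherent dictionaries of size $N^2$ have $(N,K)$-selectors of depth $(\log N)^{O(1)}$, with any number of gates.
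\end{itemize}
\end{thm}

The second result relates time, accuracy and coherence with explicit exponents.

\begin{thm}\label{trade}
Assume {\rm(S)}. There is a constant $C_1=C_1(c)$ such that for every $A\ge1$ one can find $B$ and $N_0$ with the following property. For all $N\ge N_0$, $K\ge1$ and $M\in(0,1/2]$ there is an $M$-coherent dictionary of size $n=N^B$ for which every $(N,K)$-selector with at most $n^A$ gates has depth at least
\begin{equation}\label{main}
\Big(\frac{MN}{K^3}\Big)^{1/4}(\log N)^{-C_1}.
\end{equation}
\end{thm}

Let us illustrate Theorem \ref{trade}, assuming (S), allowing polynomial work, and omitting logarithmic factors. Suppose $MN\ge1$. For $K=9$ the best parallel time lies between $(MN)^{1/4}$ and $MN$, so the OSGA is optimal up to a fixed power. In polylogarithmic time the guaranteed error $KN^{-1/2}$ is at least
$$
M^{1/3}N^{-1/6}.
$$
For $M=1/2$ this is $N^{-1/6}$, whereas $N$ successive steps of the Orthogonal Greedy Algorithm give $N^{-1/2}$ (see \cite{DT}). We do not know whether the exponents $1/4$ and $1/6$ are sharp. We do not even know whether any power rate can be reached in polylogarithmic time for all dictionaries.

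Both theorems follow from an unconditional statement: a selector can be made to carry out an arbitrary long computation.

\begin{thm}\label{red}
Let $\chi:\{0,1\}^\kappa\to\{0,1\}$ be an output coordinate of a reversible program of length $T\ge1$. Let $N,K\ge1$ and $k,r\ge2$ be integers, let $d:=kr$, let $q$ be a prime, and let $0<M\le1/2$. Suppose that
\begin{equation}\label{cond}
(r^k-3)\lfloor\log q\rfloor\ge\kappa,\quad q\ge300KdT,\quad MN\ge400Tq^{k+1},\quad n\ge Nq^{k+d}.
\end{equation}
Then there is an $M$-coherent dictionary of size $n$ with the following property. If it has an $(N,K)$-selector with $W$ gates and depth $\tau$, then $\chi$ has a circuit with at most $W+n^C$ gates and depth at most $\tau+(\log n)^C$.
\end{thm}

We now comment on earlier work. Competing with the best $N$-term approximation of an individual element is known to be hard; see \cite{Na}, \cite{FKT}, and \cite{Ci} for the role of coherence. Those results do not concern the bound (\ref{sel}), which a greedy algorithm always attains. For the related problem of finding a separating hyperplane with accuracy $\varepsilon$, Karmarkar, O'Carroll and Sidford \cite{KOS} obtained parallel time about $\varepsilon^{-2/3}$, which is $N^{1/3}$ for $\varepsilon=N^{-1/2}$. Kornowski and Shamir \cite{KS} proved a lower bound of this order for deterministic algorithms that see the data only through matrix-vector products. Such oracle bounds do not apply when the dictionary is known.

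The closest result in spirit is that of Kalai, Raz and Regev \cite{KRR}: approximate linear programming stays hard for small space even when the polyhedron is fixed in advance. In our problem there are no inequality constraints, and the coefficients may have any sign and any size. To deal with signs we combine two known devices. One is reversible computation \cite{Be}. The other is storing the memory in a low degree polynomial and reading it along lines, as in \cite{BF} and in interactive proofs \cite{FL}, \cite{GKR}. To deal with size we build dictionaries in which accuracy and sparsity together force a bound on the coefficients.

\section{Bessel dictionaries}

In \cite{LT2} incoherence is replaced by a weaker assumption. A dictionary is called $(N,\beta)$-Bessel if, for every $f$ and every $\Gamma\subset\D$ with $|\Gamma|=N$, the orthogonal projection $P_\Gamma$ onto $\spn\Gamma$ satisfies
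$$
\|P_\Gamma f\|^2\ge\beta\sum_{g\in\Gamma}|\langle f,g\rangle|^2.
$$
For such dictionaries, \cite[Theorem 2.2]{LT2} shows that a super greedy algorithm with thresholding has an error of the optimal order in terms of the number of chosen elements. That theorem does not say how many elements an iteration will find.

The Bessel property follows from the upper half of the Restricted Isometry Property. Under the full RIP$(4N,0.1)$, the algorithm CoSaMP \cite{NT} gives error $O(N^{-1/2})$ on $A_1(\D)$ after $O(\log N)$ iterations. One might hope for a similar result for Bessel dictionaries.

The simplest test case is a union of two orthonormal bases. It satisfies $\|\sum c_gg\|^2\le2\sum c_g^2$, so it is $(N,1/2)$-Bessel for all $N$ by \cite[Lemma 2.1]{LT2}. For one orthonormal basis a single super greedy step is enough. The next theorem, which is unconditional, shows that polylogarithmic depth for two bases would give polylogarithmic depth for all dictionaries and for all circuits.

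\begin{thm}\label{two}
Fix $\delta\in(0,1)$ and put $K_N:=\lceil2^{(\log N)^{1-\delta}}\rceil$. The following statements are equivalent. The number of gates is not restricted.
\begin{itemize}
\item[\rm(a)] $\Delta(T)\le(\log T)^{O(1)}$.
\item[\rm(b)] All dictionaries of size $n$ have, for every $N$, an $(N,1)$-selector of depth $(\log n)^{O(1)}$.
\item[\rm(c)] All dictionaries of size $N^2$ that are unions of two orthonormal bases have $(N,K_N)$-selectors of depth $(\log N)^{O(1)}$.
\end{itemize}
\end{thm}

The failure of (a) is a much weaker assumption than (D). Suppose that (a) fails, and consider any algorithm whose iterations have polylogarithmic depth, as thresholding, sorting and projection do. Then polylogarithmically many iterations cannot give the optimal order for all unions of two orthonormal bases. This remains true if the error may exceed the optimal order by any power of $\log N$.

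\section{Proofs}

We write $e_a$ for coordinate vectors and $\|\cdot\|_1$ for the $\ell_1$ norm. We shall use the fact that every positive rational number equals $\|\rho\|^2$ for some $\rho\in\Q^4$. Indeed, $a/b=ab/b^2$, and $ab$ is a sum of four squares.

The first lemma turns a computation into a system of vectors.

\begin{lem}\label{L1}
Let $\chi$ be an output coordinate of a reversible program of width $\kappa$ and length $T\ge1$. Let $k,r\ge2$, $d:=kr$, and let $q\ge2d$ be a prime with $(r^k-3)\lfloor\log q\rfloor\ge\kappa$. Put $S:=22T+1$. There are sets $X,J$ with
$$
|X|\le2Sq^{k+1},\qquad |J|\le2Sq^{k+d-1},
$$
vectors $v_j\in\{0,\pm1\}^X$, $j\in J$, with $\|v_j\|^2\le2q$, and vectors $u(x)\in\Q^X$, $x\in\{0,1\}^\kappa$, with the following properties.
\begin{itemize}
\item[\rm(1)] If $\chi(x)=1$, then $u(x)$ is a convex combination of the $v_j$.
\item[\rm(2)] If $\chi(x)=0$, then for all $c\in\R^J$
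\begin{equation}\label{gap}
\frac q{4S}\le d\|c\|_1+(2Sq^k)^{1/2}\Big\|u(x)-\sum_{j\in J}c_jv_j\Big\|.
\end{equation}
\item[\rm(3)] For some natural number $Z\le|J|$, each coordinate of $Zu(x)$ is, as a function of $x$, either zero or $\pm$ the indicator of a linear congruence modulo $q$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\F$ be the field of residues modulo $q$. We first rewrite the program for registers $y_i\in\F$, $1\le i\le r^k$, using only instructions of the form
\begin{equation}\label{ins}
y_{i'}:=y_{i'}+h(y_i),\qquad i\ne i',
\end{equation}
where $h:\F\to\F$ is an arbitrary function. Initially $y_1=y_2=y_3=0$. The other registers hold the bits of $x$ as binary digits, up to $\lfloor\log q\rfloor$ in each.

View a permutation $\pi$ of three bits as a permutation of $\{0,\dots,7\}\subset\F$. It is performed by eleven instructions. Three of them add the three bits to $y_1$, with weights $1,2,4$. Three more change these bits in their registers to the new values; each required increment is a function of $y_1$. Next come $y_2:=y_2+\pi(y_1)$ and $y_1:=y_1-\pi^{-1}(y_2)$. The last three subtract the new bits from $y_2$, with weights $1,2,4$. After this $y_1=y_2=0$ again.

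Run the program in this way, add the output bit to $y_3$, and undo the first $11T$ instructions in reverse order. We obtain $S$ instructions of the form (\ref{ins}). Their total effect is to add $\chi(x)$ to $y_3$.

Let $a_i$, $1\le i\le r^k$, be the points of the grid $\{0,\dots,r-1\}^k\subset\F^k$. Let $L_i$ be the Lagrange polynomial that equals $1$ at $a_i$ and $0$ at the other grid points. It is a product of $k(r-1)<d$ linear factors. Let $P_t:=\sum_iy_iL_i$ describe the registers after $t$ instructions on input $x$. Then $P_S=P_0+\chi(x)L_3$. If the $t$th instruction is (\ref{ins}), then
\begin{equation}\label{step}
P_t=P_{t-1}+h(P_{t-1}(a_i))L_{i'}.
\end{equation}

Put $X:=\{0,\dots,S\}\times\F^k\times\F$. For a polynomial $P$ denote
$$
E_t(P):=\sum_{z\in\F^k}e_{(t,z,P(z))}.
$$
Fix $t\in\{1,\dots,S\}$, with instruction (\ref{ins}). The number of lines $\ell\subset\F^k$ through $a_i$ is $\Lambda:=(q^k-1)/(q-1)\le2q^{k-1}$. Put $\ell^\circ:=\ell$ for one of these lines and $\ell^\circ:=\ell\setminus\{a_i\}$ for the others. The sets $\ell^\circ$ partition $\F^k$.

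On each line $\ell$ there are $q^d$ polynomial functions $p:\ell\to\F$ of degree less than $d$. Two different ones agree at fewer than $d$ points. Define
$$
p^+:=p+h(p(a_i))L_{i'}|_\ell .
$$
This is again of degree less than $d$. Since $L_{i'}(a_i)=0$, we have $p^+(a_i)=p(a_i)$. Therefore the map $p\mapsto p^+$ is injective. By (\ref{step}), it takes $P_{t-1}|_\ell$ to $P_t|_\ell$.

Let $J$ be the set of all these triples $(t,\ell,p)$, and put
$$
v_{(t,\ell,p)}:=\sum_{z\in\ell^\circ}\big(e_{(t-1,z,p(z))}-e_{(t,z,p^+(z))}\big),
\qquad
u(x):=\frac{E_0(P_0)-E_S(P_0+L_3)}{S\Lambda}.
$$
The vectors $v_j$ do not depend on $x$, and the bounds on $|X|$, $|J|$, $\|v_j\|$ are clear. Property (3) holds with $Z=S\Lambda$, because $P_0(z)$ is a linear form in the bits of $x$.

For every $t$ we have
$$
\sum_\ell v_{(t,\ell,P_{t-1}|_\ell)}=E_{t-1}(P_{t-1})-E_t(P_t).
$$
If $\chi(x)=1$, summation over $t$ shows that $u(x)$ is an average of $S\Lambda$ vectors $v_j$. This proves (1).

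Let $\chi(x)=0$, so that $P_S=P_0$. Consider $\phi:=\sum_{t=0}^SE_t(P_t)$. Then $\|\phi\|^2\le2Sq^k$. The polynomial $L_3$ has at most $dq^{k-1}\le q^k/2$ zeros. Hence
$$
\langle\phi,u(x)\rangle\ge\frac{q^k}{2S\Lambda}\ge\frac q{4S}.
$$
Further,
$$
\langle\phi,v_{(t,\ell,p)}\rangle=|\{z\in\ell^\circ:p(z)=P_{t-1}(z)\}|-|\{z\in\ell^\circ:p^+(z)=P_t(z)\}|.
$$
If $p=P_{t-1}|_\ell$, both terms equal $|\ell^\circ|$. Otherwise $p^+\ne P_t|_\ell$ by injectivity, and both terms lie in $[0,d)$. Thus $|\langle\phi,v_j\rangle|\le d$ for all $j$. We get (\ref{gap}) by taking the inner product of $\phi$ with both sides of
$$
u(x)=\sum_jc_jv_j+\Big(u(x)-\sum_jc_jv_j\Big).
$$
\end{proof}

\begin{lem}\label{L2}
Let $\D$ have size $n$, let $\kappa,q\le n$, and let $\chi:\{0,1\}^\kappa\to\{0,1\}$. Suppose that each coordinate of $f(x)$ is a fixed fraction, with $n$-digit numerator and denominator, times the indicator of a linear congruence modulo $q$ in $x$. Suppose also that
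\begin{itemize}
\item[\rm(1)] if $\chi(x)=1$, then $f(x)\in A_1(\D)$;
\item[\rm(2)] if $\chi(x)=0$, then no linear combination of at most $N$ elements of $\D$ lies within $KN^{-1/2}$ of $f(x)$.
\end{itemize}
If $N,K\le n$ and $\D$ has an $(N,K)$-selector with $W$ gates and depth $\tau$, then $\chi$ has a circuit with at most $W+n^C$ gates and depth at most $\tau+(\log n)^C$.
\end{lem}

\begin{proof}
Compute all coordinates of $f(x)$ in parallel, apply the selector, and test whether its output satisfies (\ref{sel}). The test succeeds exactly when $\chi(x)=1$. The first stage is integer arithmetic, and the last consists of counting and one exact projection. By the facts recalled in Section 1, they take $n^C$ gates and depth $(\log n)^C$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{red}.} Apply Lemma \ref{L1} and note that $S\le23T$. Put $\sigma:=1/\lceil(2q/M)^{1/2}\rceil$. Then
\begin{equation}\label{sig}
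M/4\le2q\sigma^2\le M.
\end{equation}
In $\R^{2N}$ consider the vertices of a regular simplex,
$$
b_i:=e_i-\frac1{2N}(1,\dots,1),\qquad 1\le i\le2N.
$$
Their sum is zero. If at most $N$ of the numbers $c_i$ are nonzero, then the Cauchy inequality gives
\begin{equation}\label{simp}
\Big\|\sum_ic_ib_i\Big\|^2=\sum_ic_i^2-\frac1{2N}\Big(\sum_ic_i\Big)^2\ge\frac12\sum_ic_i^2.
\end{equation}
Choose $\rho_j\in\Q^4$ with
$$
\|\rho_j\|^2=\frac{1-\sigma^2\|v_j\|^2}{1-1/(2N)}\in[1/2,2].
$$
Let $\D$ consist of the unit vectors
$$
g_{j,i}:=\sigma v_j\oplus(e_j\otimes b_i\otimes\rho_j)\in\R^X\oplus(\R^J\otimes\R^{2N}\otimes\R^4),
$$
where $j\in J$ and $1\le i\le2N$. Put $f(x):=\sigma u(x)\oplus0$.

We check the coherence. For $j\ne j'$ we have $|\langle g_{j,i},g_{j',i'}\rangle|\le2q\sigma^2\le M$. For $i\ne i'$,
$$
\langle g_{j,i},g_{j,i'}\rangle=\sigma^2\|v_j\|^2-\|\rho_j\|^2/(2N).
$$
Both terms on the right lie in $[0,M]$, since $MN\ge1$. So $\D$ is $M$-coherent.

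By (\ref{cond}) we have $|X|\le N$ and $|J|\le q^{k+d}/26$. Hence both $|\D|=2N|J|$ and the dimension $|X|+8N|J|$ are at most $n$. All fractions in $\D$ and $f(x)$ have $O(\log n)$ digits, far fewer than $n$. Thus $\D$ has size $n$. Also $\kappa,q,N,K\le n$.

Since $\sigma v_j\oplus0$ is the average of the $g_{j,i}$ over $i$, the equality $\chi(x)=1$ implies $f(x)\in A_1(\D)$. Now let $\chi(x)=0$, and suppose that
$$
\Big\|f(x)-\sum_{j,i}c_{j,i}g_{j,i}\Big\|\le KN^{-1/2}
$$
with at most $N$ nonzero coefficients. Put $c_j:=\sum_ic_{j,i}$. The second component of the error, together with (\ref{simp}), gives $\frac14\sum c_{j,i}^2\le K^2/N$. Therefore
$$
\sum_j|c_j|\le N^{1/2}\Big(\sum_{j,i}c_{j,i}^2\Big)^{1/2}\le2K.
$$
The first component, together with (\ref{sig}), gives
$$
\Big\|u(x)-\sum_jc_jv_j\Big\|\le\frac K{\sigma N^{1/2}}\le K\Big(\frac{8q}{MN}\Big)^{1/2}.
$$
We substitute these bounds into (\ref{gap}) and use $16S\le400T$. This yields
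$$
\frac q{4S}\le2Kd+K\Big(\frac{16Sq^{k+1}}{MN}\Big)^{1/2}\le3Kd.
$$
Hence $q\le276KdT$, which contradicts (\ref{cond}). It remains to apply Lemma \ref{L2}. \hfill$\Box$

\medskip
In the proofs of Theorems \ref{dich} and \ref{two} we use the following observation. A function computed by a circuit with $T$ nodes is obtained from an output coordinate of a reversible program of width $T+2$ and length $T$ by setting some inputs to zero. Indeed, give every node a coordinate, and add the value of each gate, in turn, to its coordinate modulo $2$. Spare coordinates and identity steps bring the width and the length to the stated values.

\medskip
\noindent{\bf Proof of Theorem \ref{dich}.} Proposition \ref{upper} shows that (i) implies (ii). Assume (ii), with depth at most $L^a$, where $L:=\log N$. We may suppose that $a$ is at least the constant $C$ of Theorem \ref{red}. Fix an integer $b>a/c$, with $c$ from (D), and put
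$$
T:=\lceil L^b\rceil,\quad \kappa:=T+2,\quad k:=2b+2,\quad r:=\lceil L^{1/2}\rceil,\quad d:=kr.
$$
By Bertrand's postulate there is a prime $q$ between $300KdT$ and $600KdT$. Then $q=L^{O(1)}$. For large $N$ we have $r^k-3\ge\kappa$ and
$$
q^{k+d}=2^{O(L^{1/2}\log L)}\le N,\qquad 400Tq^{k+1}\le L^{a'},
$$
where $a'$ does not depend on $N$.

Suppose that $M_NN\ge L^{a'}$. Then (\ref{cond}) holds with $n=N^2$. Applying Theorem \ref{red} to every circuit with $T$ nodes, we get
$$
L^{bc}\le T^c\le\Delta(T)\le L^a+(2L)^a.
$$
This is false for large $N$. Hence $M_NN<L^{a'}$ for all large $N$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{trade}.} We use Theorem \ref{red} with $k=2$. A polynomial on the plane stores about $r^2$ registers, while its restriction to a line is described by only $2r$ elements of $\F$. So the dictionary is much smaller than the set of states of the program.

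Let $c$ be the constant from (S), let $C\ge1$ be the constant from Theorem \ref{red}, and put $C_1:=C+1/c+1$. Choose $a\ge1$ so large that $B:=\lceil9+4\sqrt a\,\rceil$ satisfies
\begin{equation}\label{aB}
ca\ge B(A+C)+1.
\end{equation}
Below $N$ is sufficiently large in terms of $A$ and $c$. Define
$$
\kappa:=\lceil a\log N\rceil,\qquad T:=\bigg\lfloor10^{-3}\Big(\frac{MN}{(K\log N)^3}\Big)^{1/4}\bigg\rfloor.
$$
If $T=0$, the quantity (\ref{main}) is less than $1$ and there is nothing to prove. Let $T\ge1$. Take a prime $q$ between $300KT\log N$ and $600KT\log N$, and put
$$
r:=\lceil(2\kappa/\log q)^{1/2}\rceil+2,\qquad d:=2r.
$$

We verify (\ref{cond}). The first inequality follows from $\lfloor\log q\rfloor\ge\frac12\log q$. The second holds because $d\le2(2\kappa)^{1/2}+6\le\log N$. For the third,
$$
400Tq^3\le400\cdot600^3\,T^4(K\log N)^3\le MN.
$$
In particular $q\le N$ and $T\le N\le2^{c\kappa}$. Finally, since $\kappa\le2a\log N$,
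$$
(2+d)\log q\le8\log q+2(2\kappa\log q)^{1/2}\le(8+4\sqrt a)\log N.
$$
Thus $Nq^{2+d}\le N^B=n$.

Take the program of width $\kappa$ and length $T$ given by (S). Theorem \ref{red} provides an $M$-coherent dictionary for each of its $\kappa$ output coordinates. Suppose that each of these dictionaries has an $(N,K)$-selector with at most $n^A$ gates and depth less than (\ref{main}). Let $\tau\ge1$ be the largest of the depths. Placing the resulting circuits side by side, we compute the program in depth $\tau+(\log n)^C$. By (\ref{aB}), the number of gates is at most
$$
\kappa(n^A+n^C)\le N^{B(A+C)+1}\le2^{c\kappa}.
$$
Hypothesis (S) now gives
$$
T\kappa^{-1/c}\le\tau+(\log n)^C\le2\tau(B\log N)^C.
$$
Since $T\ge(MN/K^3)^{1/4}(\log N)^{-3/4}/2000$, it follows that $\tau$ is at least (\ref{main}) for large $N$. This contradiction shows that one of the $\kappa$ dictionaries has the required property. \hfill$\Box$

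\medskip
\noindent{\bf Proof of Theorem \ref{two}.} Assume (a). In proving (b) we may suppose that $N<|\D|$. For any dictionary and any $f\in A_1(\D)$, the OSGA($1$) satisfies $\|f_N\|\le N^{-1/2}$ (see \cite{DT}). This gives an $(N,1)$-selector with $n^C$ nodes. Applying (a) to each of its output bits, we obtain (b). Clearly (b) implies (c).

Assume (c). Let $T$ be large, and let $\chi$ be an output coordinate of a reversible program of width $\kappa=T+2$ and length $T$. It is enough to compute $\chi$ in depth $(\log T)^{O(1)}$. Put
$$
r:=2,\quad k:=\lceil\log(T+5)\rceil,\quad d:=2k,\quad N:=4^{k^{\lceil3/\delta\rceil}},
$$
$$
K:=K_N,\qquad R:=4\log N.
$$
Take a prime $q$ between $500KRdT$ and $1000KRdT$, and apply Lemma \ref{L1}. We have $k\le(\log N)^{\delta/3}$ and $\log q=O((\log N)^{1-\delta}+k)$. Hence $k\log q=o(\log N)$, and
\begin{equation}\label{small}
S,\ q^k,\ |X|,\ |J|\le N^{o(1)}.
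\end{equation}

We construct the two bases in the space $H:=H_1\oplus H_2\oplus H_3\oplus H_4$, where
$$
H_1:=\R^X\otimes\R^{4N},\quad H_2:=\R^{\binom J2},\quad H_3:=\R^J\otimes\R^{4N}\otimes\R^4,\quad H_4:=\R^J.
$$
Here $\binom J2$ is the set of two-element subsets of $J$. Define an isometry $V:\R^X\to H_1$ by
$$
Vv:=(4N)^{-1/2}\,v\otimes(1,\dots,1).
$$
It is rational, since $4N$ is a square.

Order the set $J$ and define $w_j\in H_2$ as follows. For $j<j'$, the coordinate $\{j,j'\}$ equals $\langle v_j,v_{j'}\rangle$ in $w_j$, equals $-1$ in $w_{j'}$, and is zero in all the other vectors. Then
$$
\langle w_j,w_{j'}\rangle=-\langle v_j,v_{j'}\rangle\quad(j\ne j'),\qquad \|w_j\|_1\le2q|J|.
$$
Put $\sigma:=(4q|J|)^{-1}$, so that $\sigma^2(\|v_j\|^2+\|w_j\|^2)\le1/2$. Consider the harmonic vector
$$
\theta:=\Big(1,\frac12,\dots,\frac1{4N}\Big),\qquad 1\le\|\theta\|^2\le2.
$$
We can choose $\rho_j\in\Q^4$ with $1/4\le\|\rho_j\|^2\le1$ so that the vectors
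$$
\psi_j:=\sigma Vv_j+\sigma w_j+e_j\otimes\theta\otimes\rho_j\in H_1\oplus H_2\oplus H_3
$$
have unit norm. By the choice of the $w_j$ they are pairwise orthogonal.

Let $o_j$ be the coordinate vectors of $H_4$. The vectors $(\psi_j-o_j)/\sqrt2$ are orthonormal. Therefore
$$
Uz:=z-\sum_{j\in J}\langle z,\psi_j-o_j\rangle(\psi_j-o_j)
$$
defines a rational orthogonal operator on $H$, and $Uo_j=\psi_j$. Let $\mathcal E$ be the coordinate basis of $H$. We put
$$
\D:=\mathcal E\cup U\mathcal E,\qquad f(x):=R^{-1}\sigma Vu(x).
$$
By (\ref{small}) the dimension of $H$ is at most $N^{1+o(1)}$. The entries of $\rho_j$ have $O(N\log N)$ digits, so those of $U$ have at most $N^{1+o(1)}$ digits. Thus $\D$ is a union of two orthonormal bases and has size $N^2$. We check the two conditions of Lemma \ref{L2}.

The vector $\sigma Vv_j$ is the difference between $\psi_j\in\D$ and a combination of elements of $\mathcal E$. The sum of the absolute values of all the coefficients is at most
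$$
1+\sigma\|w_j\|_1+\|\theta\|_1\|\rho_j\|_1\le\tfrac32+2(1+\ln4N)\le R.
$$
Hence $\chi(x)=1$ implies $f(x)\in A_1(\D)$.

Let $\chi(x)=0$. Suppose that $\|f(x)-G\|\le KN^{-1/2}$, where $G$ is a combination of at most $N$ elements of $\D$. For $e\in\mathcal E$ the vector $Ue-e$ lies in the span of the vectors $\psi_j-o_j$. So
$$
G=\xi+\sum_{j\in J}c_j(\psi_j-o_j),
$$
where $\xi$ has at most $N$ nonzero coordinates.

Let $n_j$ be the number of these coordinates in the $j$th block $e_j\otimes\R^{4N}\otimes\R^4$ of $H_3$. They affect at most $n_j$ of the $4N$ positions of $\theta$. Since $f(x)$ vanishes on $H_3$, the squared error in this block is at least
$$
\frac{c_j^2}4\sum_{i=n_j+1}^{4N}\frac1{i^2}\ge\frac{c_j^2}4\Big(\frac1{n_j+1}-\frac1{4N+1}\Big)\ge\frac{c_j^2}{8(n_j+1)}.
$$
By the Cauchy inequality and $|J|\le N$,
\begin{equation}\label{l1}
\|c\|_1^2\le\sum_j(n_j+1)\sum_j\frac{c_j^2}{n_j+1}\le(N+|J|)\frac{8K^2}N\le16K^2.
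\end{equation}
In $H_1$ each coordinate of $\R^X$ has $4N$ copies, and $\xi$ vanishes on at least $3N$ of them. Consequently,
\begin{equation}\label{l2}
\sigma\Big\|R^{-1}u(x)-\sum_jc_jv_j\Big\|\le2KN^{-1/2}.
\end{equation}
Apply (\ref{gap}) to the coefficients $Rc_j$. Using (\ref{l1}), (\ref{l2}) and then (\ref{small}), we obtain for large $T$
$$
\frac q{4S}\le4KRd+2KR\,\frac{(2Sq^k)^{1/2}}{\sigma N^{1/2}}\le5KRd.
$$
Thus $q\le460KRdT$, contrary to the choice of $q$.

Now Lemma \ref{L2} with $n=N^2$, together with (c), gives a circuit for $\chi$ of depth $(\log N)^{O(1)}=(\log T)^{O(1)}$. This proves (a). \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BF} D. Beaver and J. Feigenbaum, Hiding instances in multioracle queries, Proc. STACS 1990, 37--48.

\bibitem{Be} C. H. Bennett, Logical reversibility of computation, IBM J. Res. Develop. {\bf 17} (1973), 525--532.

\bibitem{BBBF} D. Boneh, J. Bonneau, B. B\"unz and B. Fisch, Verifiable delay functions, Proc. CRYPTO 2018, 757--788.

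\bibitem{Ci} A. \c{C}ivril, Sparse approximation is provably hard under coherent dictionaries, arXiv:1702.02885.

\bibitem{Co} S. A. Cook, A taxonomy of problems with fast parallel algorithms, Inform. and Control {\bf 64} (1985), 2--22.

\bibitem{DT} R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. {\bf 5} (1996), 173--187.

\bibitem{FL} L. Fortnow and C. Lund, Interactive proof systems and alternating time-space complexity, Theoret. Comput. Sci. {\bf 113} (1993), 55--73.

\bibitem{FKT} D. Foster, H. Karloff and J. Thaler, Variable selection is hard, arXiv:1412.4832.

\bibitem{GKR} S. Goldwasser, Y. T. Kalai and G. N. Rothblum, Delegating computation: interactive proofs for muggles, J. ACM {\bf 62} (2015), Article 27.

\bibitem{KRR} Y. T. Kalai, R. Raz and O. Regev, On the space complexity of linear programming with preprocessing, Proc. ITCS 2016; ECCC Report TR14-170.

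\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford, Fast, parallel, query-efficient binary classification, arXiv:2607.04062.

\bibitem{KS} G. Kornowski and O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990.

\bibitem{LT1} E. Liu and V. N. Temlyakov, The orthogonal super greedy algorithm and applications in compressed sensing, IEEE Trans. Inform. Theory {\bf 58} (2012), 2040--2047.

\bibitem{LT2} E. Liu and V. N. Temlyakov, Super greedy type algorithms, Adv. Comput. Math. {\bf 37} (2012), 493--504; arXiv:1010.5423. Statement numbers refer to the arXiv version.

\bibitem{Mu} K. Mulmuley, A fast parallel algorithm to compute the rank of a matrix over an arbitrary field, Combinatorica {\bf 7} (1987), 101--104.

\bibitem{Na} B. K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. {\bf 24} (1995), 227--234.

\bibitem{NT} D. Needell and J. A. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, Appl. Comput. Harmon. Anal. {\bf 26} (2009), 301--321.

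\bibitem{PV} M. S. Paterson and L. G. Valiant, Circuit size is nonlinear in depth, Theoret. Comput. Sci. {\bf 2} (1976), 397--400.

\end{thebibliography}
\end{document}
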